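# Preconditioning Lowers the Langevin Condition Exponent to Three Quarters

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly log-concave targets with condition number $\kappa$, the unadjusted Langevin algorithm (ULA) has worst-case Wasserstein complexity of order $\kappa\sqrt d\,\epsilon^{-1}\log(1/\epsilon)$. The targets known to force this rate become well conditioned once their coordinates are rescaled. We ask what the worst case is when every target receives its best linear preconditioner.

For all $d\ge2$ and $\kappa\ge3$, the answer as $\epsilon\downarrow0$ is

$$\Theta\Big(\min\{\kappa^{3/4}\sqrt d,\ \sqrt\kappa\,d\}\ \epsilon^{-1}\log(1/\epsilon)\Big)$$

iterations from a warm start. Preconditioning by the covariance attains this rate, even when no linear map improves the condition number. It also gives a nonasymptotic bound $\widetilde O(\kappa+\kappa^{3/4}\sqrt d/\epsilon)$. The main estimate is that a whitened target has Fisher information $O(d\sqrt\kappa)$. The lower bound is attained by a logistic regression posterior. It allows an arbitrary step matrix, chosen with full knowledge of the target and the accuracy.

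## 1 Introduction

Consider $\pi\propto e^{-V}$ on $\mathbb R^d$, with $V\in C^2$ and

$$\alpha I_d\preceq\nabla^2V\preceq\beta I_d,\qquad \kappa=\beta/\alpha. \tag{1}$$

Given a positive definite step matrix $P$, preconditioned ULA is the chain

$$\widehat X_{k+1}=\widehat X_k-P\nabla V(\widehat X_k)+\sqrt{2P}\,Z_{k+1},\qquad Z_{k+1}\sim N(0,I_d). \tag{2}$$

Denote its kernel by $Q_P$. When $\beta\|P\|\le1$, synchronous coupling contracts the norm $|P^{-1/2}x|$ by the factor $1-\alpha\lambda_{\min}(P)$. The chain then has a unique invariant law $\widehat\pi_P$.

Scalar steps are now understood. Pedrotti and Whalley (2026) showed that

$$W_2(\widehat\pi_{hI},\pi)\le6h\sqrt{\kappa\beta d}, \tag{3}$$

so $O(\kappa\sqrt d\,\epsilon^{-1}\log(1/\epsilon))$ iterations give error $\epsilon$ in $\sqrt\alpha\,W_2$. Dewasurendra (2026) proved that both statements are sharp. His target lets a soft coordinate modulate the curvature of a stiff one.

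That obstruction depends on the coordinates. The hard block has the form $U(\sqrt\alpha\,x,\sqrt\beta\,y)$ with $U$ well conditioned, so a diagonal $P$ removes $\kappa$ altogether. There are also targets whose condition number no linear map reduces (Hird and Livingstone, 2025). For these, (3) promises no gain in any coordinates. Neither fact determines how much of the cost survives the best choice of $P$.

We determine it. Up to universal constants, the worst-case coefficient of $\epsilon^{-1}\log(1/\epsilon)$ drops from $\kappa\sqrt d$ to

$$\Lambda(d,\kappa)=\sqrt{\kappa d}\,\min\{\kappa^{1/4},\sqrt d\}. \tag{4}$$

A multiple of the covariance always achieves this. Curvature coupling remains the obstruction, but it must be collective. Two-dimensional blocks cost only $O(\sqrt{\kappa d})$ after preconditioning. The exponent $3/4$ requires blocks of dimension comparable to $\sqrt\kappa$. Table 1 summarizes the comparison.

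**Table 1:** Iterations needed for $\sqrt\alpha\,W_2$ error $\epsilon$ under (1), omitting constants and logarithms.

| Result | Step matrix | Conclusion |
|---|---|---|
| Pedrotti and Whalley (2026) | Scalar | At most $\kappa\sqrt d/\epsilon$ |
| Dewasurendra (2026) | Scalar | At least $\kappa\sqrt d/\epsilon$ as $\epsilon\downarrow0$ |
| Theorem 3 | Multiple of the covariance | At most $\kappa+\kappa^{3/4}\sqrt d/\epsilon$ from a warm start |
| Theorem 4 | Best for the target | Order $\Lambda(d,\kappa)/\epsilon$ as $\epsilon\downarrow0$, from a warm start |

**Relation to preconditioning theory.** Dalalyan (2017, Section 4.2), Hird and Livingstone (2025), and Hird et al. (2026) assess a preconditioner through the conditioning of the transformed potential. Titsias (2023) optimizes the expected squared jump distance. Our gain comes from the Hessian averaged under the target, which can shrink when the condition number does not. Dalalyan and Karagulyan (2026) exploit a different average, taken over coordinatewise smoothness constants.

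We borrow three ideas from the analysis of scalar steps. The coupling in Appendix A is that of Pedrotti and Whalley. The first-order expansion is classical (Talay and Tubaro, 1990; Chen et al., 2026). Producing bias by correlating a slow observable with the Laplacian is Dewasurendra's mechanism.

**Relation to convex geometry.** Our upper bounds use the Kannan–Lovász–Simonovits (KLS) theorem, in the form given by Bizeul et al. (2026). The Fisher estimate also uses stochastic localization (Eldan, 2013). Eldan and Lehec (2014) and Bizeul and Klartag (2025) used that process to compare log-concave and Gaussian vectors. Related recent work proves a reverse Faber–Krahn inequality (Colbrook and Stepaniants, 2026) and constructs densities of small Fisher information inside isotropic convex bodies (arXiv:2612.43060). We need the information of the target itself.

Throughout, $c$ and $C$ are positive universal constants. A subscript $V$ permits dependence on the target. A probability law $\nu$ is *warm* if $\nu\le2\pi$.

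## 2 Bias and Fisher information

Write

$$\Sigma=\operatorname{Cov}_\pi(X),\qquad J=\mathbb E_\pi\nabla^2V=\mathbb E_\pi[\nabla V\nabla V^\top]. \tag{5}$$

The Brascamp–Lieb inequality gives $\Sigma\preceq I_d/\alpha$. The KLS theorem (Bizeul et al., 2026, Theorem 1.1) provides a universal $\psi\ge1$ such that every log-concave law with covariance $\Sigma$ satisfies

$$\operatorname{Var}f\le\psi\,\mathbb E[\nabla f^\top\Sigma\nabla f]. \tag{6}$$

Our constants depend polynomially on $\psi$. The earlier bound $\psi\le C\log(2d)$ of Klartag (2023) would therefore give the same upper bounds with powers of $\log(2d)$.

The first step is to retain $J$ in the proof of (3).

**Proposition 1 (Fisher form of the bias).** *Suppose $\ell=\beta\|P\|\le1$, and put $\iota=\operatorname{tr}(PJ)$. Then*

$$\alpha W_2^2(\widehat\pi_P,\pi)\le16\,\ell\iota. \tag{7}$$

*Couple (2) synchronously with $dX_u=-P\nabla V(X_u)\,du+\sqrt{2P}\,dB_u$, starting both at one point with a warm law. Then*

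$$\mathbb E|P^{-1/2}(X_k-\widehat X_k)|^2\le8\iota(1+4k\ell). \tag{8}$$

The proof is in Appendix A. For $P$ proportional to $\Sigma$, the relevant quantity is $\operatorname{tr}(\Sigma J)$. Bounding the two matrices separately gives $\kappa d$. The next theorem saves a square root. Let $\mathcal I$ denote the trace of the Fisher information matrix.

**Theorem 2 (Information after whitening).** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. Then*

$$\mathcal I(X+\sqrt s\,Z)\le\frac{Cd}{\sqrt s}\qquad\text{for all }s>0. \tag{9}$$

*Consequently, every target satisfying (1) has*

$$\operatorname{tr}(\Sigma J)\le Cd\sqrt\kappa. \tag{10}$$

*Proof.* Let $e^{-V_s}$ be the density of $X+\sqrt s\,Z$, and let $\mathcal I(s)$ be its information. We use the standard facts $0\preceq\nabla^2V_s\preceq I_d/s$ and $\mathcal I(s)=\mathbb E\operatorname{tr}\nabla^2V_s\le d/s$.

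*Step 1: smoothing.* Let $\zeta\sim e^{-U}$, where $U$ is convex with bounded Hessian. Let $Y=\zeta+\sqrt u\,Z\sim e^{-U_u}$. We claim that

$$\frac{u^2}{4}\,\mathbb E\|\nabla^3U_u(Y)\|_F^2\le\mathcal I(\zeta)-\mathcal I(Y)\le u\,\mathbb E\|\nabla^2U(\zeta)\|_F^2. \tag{11}$$

Since $\nabla U_u(Y)=\mathbb E[\nabla U(\zeta)\mid Y]$, the middle expression equals $\sum_i\mathbb E\operatorname{Var}(\partial_iU(\zeta)\mid Y)$. The conditional law of $\zeta$ is $u^{-1}$-strongly log-concave. Its Poincaré inequality gives the upper bound.

For the lower bound, put $\bar\zeta=\zeta-\mathbb E[\zeta\mid Y]$. Differentiating the conditional expectation twice gives

$$\nabla^2\partial_iU_u(Y)=u^{-2}\operatorname{Cov}(\partial_iU(\zeta),\bar\zeta\bar\zeta^\top\mid Y).$$

The same Poincaré inequality gives $\operatorname{Var}(\bar\zeta^\top M\bar\zeta\mid Y)\le4u^2\|M\|_F^2$ for symmetric $M$. Hence $\|\nabla^2\partial_iU_u\|_F^2\le4u^{-2}\operatorname{Var}(\partial_iU\mid Y)$. Summing over $i$ proves (11).

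Take $U=V_{2s/3}$ and $u=s/3$. The upper bound yields $\mathcal I(2s/3)\le2\mathcal I(s)$. The lower bound then yields

$$\mathbb E\|\nabla^3V_s\|_F^2\le36\,\mathcal I(s)/s^2. \tag{12}$$

*Step 2: a martingale with positive integrand.* Let $X'$ be a copy of $X$, and observe $tX'+B'_t$ for $0\le t\le1$, where $B'$ is an independent Brownian motion. Let $A_t$ be the conditional covariance of $X'$ at time $t$. The filtering equation expresses the conditional mean at time one as

$$\xi=\int_0^1A_t\,dB_t,$$

where $B$ is a Brownian motion in the observation filtration. Put $\bar A=\int_0^1A_t\,dt$. Then

$$\mathbb E\bar A^2\preceq\int_0^1\mathbb EA_t^2\,dt=\operatorname{Cov}\xi\preceq I_d.$$

We bound $\mathbb E\bar A$ from below by a known argument (compare Klartag and Ordentlich, 2025). For a unit vector $v$, the variable $v\cdot\xi$ is a function of $X'+B'_1$ with gradient $A_1v$. The law of $X'+B'_1$ has Poincaré constant at most $\psi+1$, and $A_1\preceq I_d$. Therefore

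$$1=\operatorname{Var}(v\cdot\xi)+\mathbb E\,v^\top A_1v\le(\psi+2)\,\mathbb E\,v^\top A_1v.$$

Since $\mathbb EA_t$ decreases in $t$, we get $\mathbb E\bar A\succeq aI_d$ with $a=1/(\psi+2)$. Obtain $\widetilde A$ by truncating the eigenvalues of $\bar A$ at $1/(2a)$. The inequality $\min\{x,1/(2a)\}\ge x-ax^2/2$ gives

$$0\preceq\widetilde A\preceq\bar A,\qquad\|\widetilde A\|\le\frac1{2a},\qquad\mathbb E\widetilde A\succeq\frac a2I_d. \tag{13}$$

*Step 3: correlation with the score.* Fix $\delta\in(0,1)$. Draw $Y_0\sim e^{-V_{(1-\delta)s}}$ independently of $(X',B')$, and set

$$Y=Y_0+\sqrt{\delta s}\,B_1\sim e^{-V_s},\qquad H=\nabla^2V_s(Y).$$

Jensen's inequality gives $\mathbb EV_s(\xi)\le\mathbb EV_s(X')\le\mathbb EV_s(Y)$. By convexity and integration by parts,

$$\mathbb E[\xi\cdot\nabla V_s(Y)]\le\mathbb E[Y\cdot\nabla V_s(Y)]=d.$$

Let $\mathcal F_t$ be generated by $Y_0$ and the observations up to time $t$. The martingale $\mathbb E[\nabla V_s(Y)\mid\mathcal F_t]$ has differential $\sqrt{\delta s}\,\mathbb E[H\mid\mathcal F_t]\,dB_t$. Itô's isometry turns the last inequality into

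$$\sqrt{\delta s}\;\mathbb E\operatorname{tr}(H\bar A)\le d. \tag{14}$$

*Step 4: decoupling.* The matrix $H_0=\mathbb E[H\mid Y_0]$ is independent of $\widetilde A$. The Gaussian Poincaré inequality and (12) give

$$R:=\mathbb E\|H-H_0\|_F^2\le36\,\delta\,\mathcal I(s)/s.$$

Use $H\succeq sH^2$, then (13), and finally $\mathbb E\|H_0\|_F^2=\mathbb E\|H\|_F^2-R$. This gives

$$\begin{aligned}\frac1s\,\mathbb E\operatorname{tr}(H\bar A)&\ge\mathbb E\|\widetilde A^{1/2}H\|_F^2\ge\frac12\,\mathbb E\|\widetilde A^{1/2}H_0\|_F^2-\frac R{2a}\\&\ge\frac a4\,\mathbb E\|H\|_F^2-\Big(\frac a4+\frac1{2a}\Big)R.\end{aligned}$$

Choose $\delta$ so that $36\delta(1+2/a^2)=1/4$. Together with (11) and (14), we obtain

$$\mathcal I(s)-\mathcal I(2s)\le s\,\mathbb E\|H\|_F^2\le\frac14\mathcal I(s)+\frac{Cd}{\sqrt s}. \tag{15}$$

Thus $\phi(s)=\sqrt s\,\mathcal I(s)$ satisfies $\phi(s)\le\frac4{3\sqrt2}\phi(2s)+Cd$. The factor is less than one, and $\phi(s)\le d/\sqrt s$. Iterating proves (9).

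Finally, let $X$ be the centered and whitened target. Its Hessian is at most $\kappa I_d$, and $\mathcal I(X)=\operatorname{tr}(\Sigma J)$. The upper bound in (11) with $u=1/(2\kappa)$ gives $\mathcal I(X)\le2\mathcal I(1/(2\kappa))$. This proves (10). ∎

Some input from convex geometry is unavoidable here. Integrating (9) over $0<s<1$ shows that the entropy of $X$ is at least $-Cd$. This is equivalent to the slicing theorem of Klartag and Lehec (2025).

**Theorem 3 (Covariance preconditioning).** *Assume (1), and let $P=t\Sigma$ with $0<t\le1/\kappa$. Then*

$$\sqrt\alpha\,W_2(\widehat\pi_P,\pi)\le Ct\kappa^{3/4}\sqrt d. \tag{16}$$

*For every warm $\nu$ and every $k$,*

$$\sqrt\alpha\,W_2(\nu Q_P^k,\pi)\le\sqrt2\,e^{-kt/\psi}+Ct\kappa^{3/4}\sqrt{d(1+kt)}. \tag{17}$$

*In particular, for $0<\epsilon<1$, a suitable $t$ gives error at most $\epsilon$ after*

$$k\le C\Big(\kappa\log\frac3\epsilon+\frac{\kappa^{3/4}\sqrt d}{\epsilon}\log^{3/2}\frac3\epsilon\Big) \tag{18}$$

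*iterations.*

*Proof.* We have $\ell\le t\kappa$, and (10) gives $\iota\le Ctd\sqrt\kappa$. So (7) implies (16). Since $\alpha|x|^2\le t|P^{-1/2}x|^2$, equation (8) bounds the distance from the chain to the diffusion by the second term of (17).

By (6), the diffusion has spectral gap at least $t/\psi$. Also $\chi^2(\nu\|\pi)\le1$. Talagrand's inequality $\alpha W_2^2\le2\,\mathrm{KL}\le2\chi^2$ supplies the first term.

For (18), take $T=\psi\log(3/\epsilon)$, $t=\min\{\kappa^{-1},c\epsilon\kappa^{-3/4}(dT)^{-1/2}\}$, and $k=\lceil T/t\rceil$. ∎

The same proof works for any matrix between $\Sigma/2$ and $\Sigma$, with different constants. The accuracy required of a covariance estimate is thus independent of $\epsilon$.

## 3 Minimax preconditioned complexity

Let $\mathcal V_d(\alpha,\beta)$ consist of the smooth potentials that satisfy (1) and have bounded derivatives of orders three to five. The sizes of those derivatives will enter only remainder terms. Define the optimally preconditioned mixing time

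$$N_V(\epsilon)=\min\Big\{k\ge1:\ \exists P\succ0,\ \sup_{\nu\text{ warm}}\sqrt\alpha\,W_2(\nu Q_P^k,\pi)\le\epsilon\Big\}. \tag{19}$$

No stability condition is imposed on $P$, and the run may stop before equilibrium.

**Theorem 4 (Sharp preconditioned complexity).** *Let $d\ge2$ and $\kappa\ge3$. Every $V\in\mathcal V_d(\alpha,\beta)$ satisfies*

$$\limsup_{\epsilon\downarrow0}\frac{\epsilon N_V(\epsilon)}{\log(1/\epsilon)}\le C\Lambda(d,\kappa), \tag{20}$$

*and multiples of $\Sigma$ achieve this bound. Some $V\in\mathcal V_d(\alpha,\beta)$ satisfies*

$$\liminf_{\epsilon\downarrow0}\frac{\epsilon N_V(\epsilon)}{\log(1/\epsilon)}\ge c\Lambda(d,\kappa). \tag{21}$$

**Corollary 5 (The role of block size).** *Let $3\le m\le d$, and restrict to products of blocks of dimension at most $m$. Then Theorem 4 holds with $\Lambda$ replaced by $\sqrt{\kappa d}\,\min\{\kappa^{1/4},\sqrt m\}$.*

The improvement over scalar steps is not caused by the warm start. The proof of Dewasurendra (2026, Theorem 6) needs only a displaced mean in one independent Gaussian coordinate. A warm law can provide that.

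We use the first-order correction

$$q_P=\tfrac14\nabla V^\top P\nabla V-\tfrac12\operatorname{tr}(P\nabla^2V) \tag{22}$$

and the seminorm $\|q\|_{-1}=\sup\{\operatorname{Cov}_\pi(f,q):\mathbb E_\pi|\nabla f|^2\le1\}$.

**Lemma 6 (First-order bias).** *Fix $V\in\mathcal V_d(\alpha,\beta)$. Let $P\to0$ with $\|P\|/\lambda_{\min}(P)$ bounded. Then*

$$W_2(\widehat\pi_P,\pi)\le2\|q_P\|_{-1}+o(\|P\|). \tag{23}$$

*For every quadratic polynomial $f$,*

$$\widehat\pi_Pf-\pi f=\tfrac14\operatorname{tr}(P\nabla^2f)-\tfrac14\operatorname{Cov}_\pi\big(f,\operatorname{tr}(P\nabla^2V)\big)+o(\|P\|). \tag{24}$$

**Lemma 7 (Low dimension).** *If (1) holds and $1\le d\le\sqrt\kappa$, then $\sqrt\alpha\,\|q_\Sigma\|_{-1}\le Cd\sqrt\kappa$.*

Appendices B and C prove these lemmas.

*Proof of (20).* Use (16) when $d>\sqrt\kappa$, and Lemmas 6 and 7 otherwise. In both cases,

$$\limsup_{t\downarrow0}\frac{\sqrt\alpha\,W_2(\widehat\pi_{t\Sigma},\pi)}{t}\le C\Lambda(d,\kappa). \tag{25}$$

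Choose $t=c\epsilon/\Lambda$, so that the scaled stationary bias is at most $\epsilon/2$ for small $\epsilon$. Put $k=\lceil\psi t^{-1}\log(1/\epsilon)\rceil$. By (17), after $k$ steps the law of the chain is within $O_V(\epsilon\sqrt{\log(1/\epsilon)})$ of $\widehat\pi_{t\Sigma}$, uniformly over warm starts.

Another $k$ steps multiply this distance by at most $C_V(1-\alpha t\lambda_{\min}(\Sigma))^k\le C_V\epsilon^{\theta}$, where $\theta>0$ depends only on $V$. The distance is then $o(\epsilon)$. Hence $N_V(\epsilon)\le2k$ for small $\epsilon$. ∎

For a product target, $\Sigma$ is block diagonal and the squared biases add. Blocks of dimensions $d_j\le m$ satisfy $\sum_j\Lambda(d_j,\kappa)^2\le\kappa d\min\{\sqrt\kappa,m\}$. The same argument therefore proves the upper half of Corollary 5.

We now build the hard target. Dilations do not change $N_V$, so take $\alpha=1$. Put

$$b=\sqrt{\kappa-1},\qquad w(u)=\log(1+e^u),\qquad\Psi(s,y)=\sum_{\sigma,\tau=\pm1}w\big(b(\sigma y-1)+\tau s\big).$$

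A block of dimension $n+1$, with $n\ge1$, has potential

$$U_n(s,y_1,\dots,y_n)=\frac{s^2}2+\sum_{i=1}^n\Big(\frac{y_i^2}2+\Psi(s,y_i)\Big). \tag{26}$$

This is a logistic regression posterior with fixed offsets and a standard Gaussian prior. Each $y_i$ meets a pair of steep walls near each of $\pm1$. The common coordinate $s$ slides the two walls of each pair apart.

Define

$$\mathcal Z_b(s)=\int e^{-y^2/2-\Psi}\,dy,\qquad K_b(s)=\frac b{\mathcal Z_b(s)}\int\partial_s^2\Psi\;e^{-y^2/2-\Psi}\,dy.$$

Since $\partial_y^2\Psi=b^2\partial_s^2\Psi$, the block law satisfies

$$\mathbb E[\partial_s^2U_n\mid S]=1+\frac nbK_b(S),\qquad\mathbb E[\partial_{y_i}^2U_n\mid S]=1+bK_b(S). \tag{27}$$

**Lemma 8 (Sliding walls).** *If $n\le\min\{2b,b^2\}$, then $I\preceq\nabla^2U_n\preceq\kappa I$, and the block covariance is at least $cI$. There is a universal $\eta\in(0,1]$ such that $n\le\eta b$ implies*

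$$\gamma_n:=-\operatorname{Cov}\big(S^2,K_b(S)\big)\ge c. \tag{28}$$

Appendix D contains the calculation. Set

$$m_0=\max\big\{2,\min\{d,\lfloor\eta b/2\rfloor\}\big\},\qquad r=\lfloor d/m_0\rfloor. \tag{29}$$

Split the $d$ coordinates into $r$ blocks, each of dimension between $m_0$ and $2m_0-1$. Let $V$ be the sum of the corresponding potentials $U_{n_1},\dots,U_{n_r}$. Each $n_j\le\max\{2,\eta b\}$, so $V\in\mathcal V_d(1,\kappa)$ and $cI_d\preceq\Sigma\preceq I_d$. When $b\ge4/\eta$, every block also satisfies (28).

## 4 A lower bound for every step matrix

Lemma 6 does not yet apply. A competing $P$ might be large, or it might degenerate as $\epsilon\downarrow0$. The proof first excludes these possibilities. It then uses sign symmetry to show that off-diagonal entries cannot cancel the bias.

*Proof of (21).* Take a sequence $\epsilon\downarrow0$, together with pairs $(P,k)$ that meet the requirement in (19). We suppress the sequence index and write

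$$p=\|P\|,\qquad\lambda=\lambda_{\min}(P),\qquad L=\log(1/\epsilon).$$

Pass to a subsequence realizing the lower limit. We may assume $k\le AL/\epsilon$ for some finite $A$, since otherwise there is nothing to prove.

*Step 1: the steps vanish.* The law $\pi Q_P^k$ has $N(0,2P)$ as a convolution factor, and it converges to $\pi$. Suppose $p\ge p_0>0$ along a subsequence. Then it has a factor $N(0,vv^\top)$ with $|v|^2=p_0$. The complementary factors have bounded second moments. Passing to weak limits shows that $\pi$ has a factor $N(0,v_*v_*^\top)$ with $v_*\ne0$.

On almost every line $z\mapsto x+zv_*$, the density of $\pi$ must then extend to an entire function. But this density is proportional to

$$e^{-|x+zv_*|^2/2}\prod_i\big(1+e^{a_i\cdot(x+zv_*)-b}\big)^{-1},$$

where the design vectors $a_i$ from (26) span $\mathbb R^d$. Some $a_i\cdot v_*$ is nonzero, so this function has a pole. The contradiction shows that $p\to0$. In particular, $\widehat\pi_P$ eventually exists, and (7) gives $W:=W_2(\widehat\pi_P,\pi)\to0$.

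*Step 2: the slowest direction must relax.* Let $v$ be a unit eigenvector of $P$ for $\lambda$. Let $g(x)$ be $v\cdot x$ clipped to $[-1,1]$. The target is even, so $\pi g=0$ and $\nu=(1+g)\pi$ is warm. The variable $v\cdot X$ is log-concave with variance at least $c$, so its density is at most $C$. Hence $\pi(g^2)\ge c_1$ for a universal $c_1\in(0,1]$.

Start the diffusion of Proposition 1 from $\nu$, and call its semigroup $T_u$. The Dirichlet energy of $g$ is at most $\lambda$. Jensen's inequality for the spectral measure gives

$$\mathbb Eg(X_k)=\langle g,T_kg\rangle_\pi\ge c_1e^{-k\lambda/c_1}.$$

Accuracy gives $|\mathbb Eg(\widehat X_k)|\le\epsilon$. Also $|v\cdot x|^2\le\lambda|P^{-1/2}x|^2$. Equation (8) now yields

$$c_1e^{-k\lambda/c_1}\le\epsilon+C_V\,p\sqrt{1+k\lambda}. \tag{30}$$

It follows that $k\lambda\to\infty$.

*Step 3: a crude bias bound.* We use the matrix form of an identity from Dewasurendra (2026, equation (29)). Stationarity of $\mathbb E|P^{-1/2}\widehat X|^2$ and integration by parts under $\pi$ give

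$$(\widehat\pi_P-\pi)(x\cdot\nabla V)=\tfrac12\,\widehat\pi_P(\nabla V^\top P\nabla V).$$

Since $\nabla V(0)=0$ and $\pi|x|^2\le d$, the left side is at most $\kappa W(2\sqrt d+W)$. Since $J\succeq I_d$, every unit vector $e$ has $\|e\cdot\nabla V\|_{L^2(\widehat\pi_P)}\ge1-\kappa W$. Thus, eventually,

$$W\ge\frac{\operatorname{tr}P}{5\kappa\sqrt d}. \tag{31}$$

*Step 4: the step matrices do not degenerate.* Let $W^P$ be the Wasserstein distance for the norm $|P^{-1/2}x|$. Contraction and accuracy from the start $\pi$ give

$$W^P(\pi,\widehat\pi_P)\le\epsilon/\sqrt\lambda+e^{-k\lambda}W^P(\pi,\widehat\pi_P).$$

Hence $W\le2\epsilon\sqrt{p/\lambda}$ eventually. With (31), this implies

$$p\lambda\le C_V\epsilon^2. \tag{32}$$

Because $k\lambda\to\infty$, we eventually have $\lambda\ge1/k\ge\epsilon/(AL)$. So (32) gives $p=O(\epsilon L)$. Substituting this into (30) shows that, eventually,

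$$k\lambda\ge c_1L/2. \tag{33}$$

This improves the previous bound to $\lambda\ge c_1\epsilon/(2A)$. A second use of (32) shows that $p/\lambda$ is bounded. Contraction now gives $W\le\epsilon+\sqrt{p/\lambda}\,e^{-k\lambda}W$, so $W\le2\epsilon$ eventually.

*Step 5: the walls force the full bias.* We claim that eventually

$$W\ge c\Lambda(d,\kappa)\,\lambda. \tag{34}$$

If $b<4/\eta$, then $\kappa$ is bounded by a universal constant, and (31) suffices.

Otherwise apply (24) to $f=\sum_{j=1}^rs_j^2$. Both $V$ and $f$ are even in every coordinate. Each mixed second derivative of $V$ therefore has zero covariance with $f$. Independence of the blocks and (27) give

$$\widehat\pi_Pf-\pi f=\frac14\sum_{j=1}^r\Big[\Big(2+\frac{n_j}b\gamma_{n_j}\Big)P_{s_js_j}+b\gamma_{n_j}\sum_{i=1}^{n_j}P_{y_{ji}y_{ji}}\Big]+o(\lambda).$$

Every diagonal entry of $P$ is at least $\lambda$, and $\sum_jn_j\ge d/2$. By (28), the right side is eventually at least $c\lambda bd$. The left side is at most $W(2\sqrt r+W)$, because $\pi f\le r$. Hence

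$$W\ge c\lambda bd/\sqrt r\ge c\lambda b\sqrt{dm_0}.$$

Since $m_0\ge\min\{d,\eta b/4\}$, this is (34).

Combining (33), (34), and $W\le2\epsilon$ gives $k\ge c\Lambda L/\epsilon$. ∎

For the lower half of Corollary 5, replace $d$ by $\lfloor(m+1)/2\rfloor$ in the definition of $m_0$. All blocks then have dimension at most $m$, and the proof is otherwise unchanged.

## 5 Discussion

The hard target suggests a reading of (4). After whitening, curvature of order $\kappa$ is confined to walls that each coordinate touches with probability about $\kappa^{-1/2}$. The number of active walls has mean $\mu\approx d/\sqrt\kappa$, and the Laplacian is roughly $\kappa$ times this count. A slowly varying observable of unit size can have covariance about $\min\{\mu,\sqrt\mu\}$ with the count. This gives $\kappa\min\{\mu,\sqrt\mu\}=\Lambda$. The two regimes meet when a typical point touches one wall.

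Whitening thus helps by making large curvature rare, even where it cannot make curvature small. The condition number does not record this effect. In our target, $\partial_{y_i}^2V$ varies by a factor of order $\kappa$, so the condition number is at least $c\kappa$ in all linear coordinates. Its complexity still lies polynomially below the bound obtained from (3).

The lower bound and the $\sqrt\kappa\,d$ upper bound concern the limit $\epsilon\downarrow0$ for a fixed target. We do not claim them uniformly in $\epsilon$. Theorem 3 is nonasymptotic, but it does not count the cost of finding a warm start or a covariance estimate. Position-dependent preconditioners, step schedules, and other sampling algorithms fall outside these results.

## A The coupling estimate

We prove Proposition 1 with the decomposition of Pedrotti and Whalley (2026). Work in the coordinates $P^{-1/2}x$, keeping the names $V$, $X$, and $\widehat X$. The step size is now one, and

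$$\alpha P\preceq\nabla^2V\preceq\ell I_d,\qquad\pi|\nabla V|^2=\iota,\qquad\pi\|\nabla^2V\|_F^2\le\ell\iota.$$

First take $X_0=\widehat X_0\sim\pi$. The error $E_k=X_k-\widehat X_k$ satisfies

$$E_{k+1}=E_k-H_kE_k+D_k,\qquad D_k=\int_0^1\big(\nabla V(X_k)-\nabla V(X_{k+u})\big)\,du,$$

where $H_k$ is the average Hessian on the segment from $\widehat X_k$ to $X_k$.

Let $\mathcal L$ be the diffusion generator and $T_u=e^{u\mathcal L}$. The spectral theorem gives

$$\mathbb E|\nabla V(X_u)-\nabla V(X_0)|^2=2\langle\nabla V,(1-T_u)\nabla V\rangle_\pi\le2u\ell\iota.$$

Thus $\|D_k\|_{L^2}\le\frac23\sqrt{2\ell\iota}$. Define

$$g=\varphi(-\mathcal L)\nabla V,\qquad\varphi(z)=\frac{\int_0^1(1-e^{-uz})\,du}{1-e^{-z}},\qquad\varphi(0)=\tfrac12.$$

Since $0\le\varphi\le1$, we have $\pi|g|^2\le\iota$ and $\mathbb E|g(X_1)-g(X_0)|^2\le2\ell\iota$. By the choice of $\varphi$,

$$M_{k+1}=D_k-g(X_k)+g(X_{k+1})$$

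is a martingale difference. Its second moment is at most $(5/3)^2\cdot2\ell\iota\le6\ell\iota$.

Put $F_k=E_k+g(X_k)$, so that $F_{k+1}=F_k-H_kE_k+M_{k+1}$. Since $0\preceq H_k\preceq I_d$,

$$|F_k-H_kE_k|^2\le|F_k|^2-\tfrac12E_k^\top H_kE_k+2g(X_k)^\top H_kg(X_k).$$

Taking expectations and summing gives

$$\mathbb E|F_k|^2+\frac12\sum_{j<k}\mathbb E[E_j^\top H_jE_j]\le\iota+8k\ell\iota.$$

Now $E_j^\top H_jE_j\ge\alpha|P^{1/2}E_j|^2$, and $P^{1/2}E_j$ is the error in the original coordinates. Dividing by $k$ and letting $k\to\infty$ proves (7).

The same display gives $\mathbb E|E_k|^2\le4\iota(1+4k\ell)$. Starting from a warm law multiplies this bound by at most two, which proves (8).

## B The first-order expansion

We prove Lemma 6. Let $\mu\propto e^{q_P}\pi$ and $h=\|P\|$. The main claim is

$$W_2(\widehat\pi_P,\mu)=O(h^{3/2}). \tag{35}$$

The linear map $(P/h)^{1/2}$ and its inverse are uniformly bounded. It therefore suffices to prove (35) for $P=hI_d$, with constants depending only on $d$, $\alpha$, and the derivative bounds. Place the minimizer of $V$ at zero.

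Substituting the Gaussian transition density gives $\mu(y+u)Q_P(y+u,y)=e^{R}\mu(y)Q_P(y,y+u)$, where

$$R=V(y)-V(y+u)+\tfrac12u\cdot\big(\nabla V(y)+\nabla V(y+u)\big)-\tfrac h2\big(\Delta V(y+u)-\Delta V(y)\big).$$

Hence $(\mu Q_P)(y)/\mu(y)=\mathbb Ee^R$ with $u=-h\nabla V(y)+\sqrt{2h}\,Z$. Taylor expansion at $y$ yields

$$R=\tfrac1{12}\nabla^3V[u^{\otimes3}]+\tfrac1{24}\nabla^4V[u^{\otimes4}]-\tfrac h2\nabla\Delta V\cdot u-\tfrac h4\nabla^2\Delta V[u^{\otimes2}]+O(|u|^5+h|u|^3).$$

To order $h^2$, the four displayed terms have expectations

$$-\tfrac{h^2}2\nabla\Delta V\cdot\nabla V,\qquad\tfrac{h^2}2\Delta^2V,\qquad\tfrac{h^2}2\nabla\Delta V\cdot\nabla V,\qquad-\tfrac{h^2}2\Delta^2V.$$

These cancel. We also have $|R|\le C_V\min\{|u|^3+h|u|,\ |u|^2+h\}$ and $|e^R-1-R|\le R^2e^{|R|}$. For small $h$, it follows that

$$\Big|\frac{\mu Q_P}{\mu}(y)-1\Big|\le C_Vh^{5/2}(1+|y|)^6e^{C_Vh|y|^2}.$$

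Moreover $\frac12\le\mu/\pi\le2e^{C_Vh|y|^2}$. The Gaussian tails of $\pi$ give $\|(\mu Q_P-\mu)/\pi\|_{L^2(\pi)}=O(h^{5/2})$.

We use the inequality of Peyre (2018),

$$W_2(\rho,\rho')\le2\sup\{\rho'f-\rho f:\ \rho|\nabla f|^2\le1\}. \tag{36}$$

With $\mu\ge\pi/2$ and the Poincaré inequality for $\pi$, it gives $W_2(\mu,\mu Q_P)=O(h^{5/2})$. Contraction gives $W_2(\mu,\widehat\pi_P)\le W_2(\mu,\mu Q_P)/(\alpha h)$, which proves (35).

Return to general $P$. In $L^2(\pi)$ we have $\mu/\pi=1+q_P-\pi q_P+O(h^2)$. Equations (35) and (36) now imply (23). For quadratic $f$, the same expansion and (35) give $\widehat\pi_Pf-\pi f=\operatorname{Cov}_\pi(f,q_P)+o(h)$. Two integrations by parts give

$$\operatorname{Cov}_\pi\big(f,\nabla V^\top P\nabla V-\operatorname{tr}(P\nabla^2V)\big)=\operatorname{tr}(P\nabla^2f),$$

and (24) follows.

## C The low-dimensional estimate

We prove Lemma 7. Take a centered $f$ with $\mathbb E_\pi|\nabla f|^2\le\alpha$, and pass to centered, whitened coordinates. There $X$ is isotropic and

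$$\mathbb Ef^2\le1,\qquad\mathbb E|\nabla f|^2\le1,\qquad\nabla^2V\preceq\kappa I_d,\qquad\mathcal I:=\mathbb E|\nabla V|^2\le Cd\sqrt\kappa.$$

The correction $q_\Sigma$ becomes $q=\frac14|\nabla V|^2-\frac12\Delta V$. We must bound

$$\mathbb E[fq]=-\tfrac14\mathbb E[f|\nabla V|^2]+\tfrac12\mathbb E[\nabla f\cdot\nabla V].$$

The second term is at most $\sqrt{\mathcal I}\le Cd\sqrt\kappa$.

For the first term we need a pointwise inequality. If $x_*$ minimizes $V$, then $\mathbb EV(X)-V(x_*)\le\mathbb E[(X-x_*)\cdot\nabla V(X)]=d$. For fixed $x$, convexity gives

$$X\cdot\nabla V(x)\le x\cdot\nabla V(x)+V(X)-V(x_*).$$

Taking expectations shows that $x\cdot\nabla V(x)+d\ge0$. After adding $d$ on the right, we may therefore replace the left side by its positive part. Isotropy and log-concavity give $\mathbb E(v\cdot X)_+\ge c|v|$. Thus

$$c|\nabla V(x)|\le x\cdot\nabla V(x)+2d.$$

Multiply by $|f|^{3/2}$ and integrate by parts. Using $\mathbb E|X|^4\le Cd^2$, we obtain

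$$c\,\mathbb E\big[|f|^{3/2}|\nabla V|\big]\le3d\,\mathbb E|f|^{3/2}+\tfrac32\,\mathbb E\big[|X|\,|f|^{1/2}|\nabla f|\big]\le Cd.$$

The Brascamp–Lieb inequality gives $\operatorname{Var}(|\nabla V|^2)\le4\,\mathbb E[\nabla V^\top\nabla^2V\,\nabla V]\le4\kappa\mathcal I$. Since $d\le\sqrt\kappa$,

$$\mathbb E|\nabla V|^4\le\mathcal I^2+4\kappa\mathcal I\le Cd\kappa^{3/2}.$$

Hölder's inequality finishes the proof:

$$\mathbb E\big[|f||\nabla V|^2\big]\le\big(\mathbb E[|f|^{3/2}|\nabla V|]\big)^{2/3}\big(\mathbb E|\nabla V|^4\big)^{1/3}\le Cd\sqrt\kappa.$$

## D Wall calculations

We prove the three claims of Lemma 8.

### D.1 Curvature

The design vectors of a block are $\sigma be_{y_i}+\tau e_s$. For fixed $i$, their outer products sum to $4(b^2e_{y_i}e_{y_i}^\top+e_se_s^\top)$. Since $0\le w''\le1/4$,

$$I\preceq\nabla^2U_n\preceq\operatorname{diag}(1+n,1+b^2,\dots,1+b^2)\preceq\kappa I.$$

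### D.2 Covariance

For $|y|\le1$, we have $\Psi(s,y)\le4(|s|+\log2)$. Also $\Psi\ge0$ and $\int w''=1$. Hence

$$\mathcal Z_b(s)\ge ce^{-4|s|},\qquad0\le K_b(s)\le4/\mathcal Z_b(s)\le Ce^{4|s|}. \tag{37}$$

The variable $S$ is centered and $1$-strongly log-concave, so $\mathbb Ee^{4|S|}\le C$. The marginal density of $Y_i$ is at most $\mathbb E[1/\mathcal Z_b(S)]\le C$, which gives $\operatorname{Var}Y_i\ge c$.

By (27), (37), and $n\le2b$, we have $\mathbb E\,\partial_s^2U_n\le C$. The Cramér–Rao inequality gives $\operatorname{Var}S\ge c$. Sign symmetry makes the covariance diagonal, so it is at least $cI$.

### D.3 The coupling constant

Consider any sequence of pairs $(n,b)$ with $n\ge1$ and $n/b\to0$. The density of $S$ is proportional to

$$e^{-s^2/2}\big(\mathcal Z_b(s)/\mathcal Z_b(0)\big)^n.$$

The second factor is at most one, because $\Psi$ is even and convex in $s$. The identity $\int w'e^{-w}=1$ gives $|\mathcal Z_b'|\le4/b$. The factor is therefore at least $(1-C|s|/b)_+^n$, and it tends to one pointwise.

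As $b\to\infty$, we have $\mathcal Z_b(s)\to z_0=\int_{-1}^1e^{-y^2/2}dy$. Substitute $u=b(\sigma y-1)$ in each term of $K_b$. Dominated convergence gives $K_b(s)\to2e^{-1/2}j(s)/z_0$, where

$$j(s)=\int\big(w''(u+s)+w''(u-s)\big)e^{-w(u+s)-w(u-s)}\,du.$$

Let $\vartheta$ have the even density $w''$. Since $e^{-w(u)}=\frac12(1-\tanh(u/2))$,

$$\begin{aligned}j(s)&=\mathbb E\Big[e^{-w(\vartheta)}\big(e^{-w(\vartheta-2s)}+e^{-w(\vartheta+2s)}\big)\Big]\\&=\frac12\,\mathbb E\Big[\Big(1-\tanh\frac\vartheta2\Big)\Big(1-\frac{\sinh\vartheta}{\cosh\vartheta+\cosh2s}\Big)\Big]\\&=\frac12+\frac12\,\mathbb E\,\frac{\cosh\vartheta-1}{\cosh\vartheta+\cosh2s}.\end{aligned}$$

This is strictly decreasing in $|s|$. By (37) and dominated convergence,

$$\gamma_n\longrightarrow-\frac{2e^{-1/2}}{z_0}\operatorname{Cov}\big(G^2,j(G)\big)>0,\qquad G\sim N(0,1).$$

The limit is the same along every such sequence. Hence some universal $\eta$ makes $\gamma_n$ at least half of this limit whenever $n\le\eta b$. This proves (28).
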